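\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{Aone}{A.1 (Boundedness)}
\newtheorem*{Atwo}{A.2 (Dependence)}
\newtheorem*{Athree}{A.3 (Eigenvalues and Sparsity)}
\newtheorem*{Astar}{A.1* (Moments)}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\bm X}
\newcommand{\bv}{\bm v}
\newcommand{\bu}{\bm u}
\newcommand{\bw}{\bm w}
\newcommand{\bt}{\bm\theta}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\hSig}{\widehat{\bm\Sigma}}
\newcommand{\ind}{\mathbf 1}

\title{\large\textsc{Sparse Empirical Risk Minimization with Strongly Mixing Data:\\ Beyond the Square-Root Barrier}}
\author{Claude}
\date{Autonomous unpublished manuscript}

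\begin{document}
\maketitle

\begin{abstract}
We bound the prediction risk of best subset selection and of the Lasso when the optimal linear forecast uses $s$ out of $p$ predictors and the $T$ observations are strongly mixing, with $\alpha(l)\le\exp(-Kl^{r})$ and $0<r<1$. The observations may be heterogeneous and no regression model is assumed. The standard arguments for this setting need $T$ to exceed $s^2$ or $(s\log p)^{1/r}$. We show that a sample size linear in $s$, up to powers of $\log(pT)$, is enough. We require the average second moment matrix of the predictors to have eigenvalues bounded away from zero. In addition, either the predictors and forecast errors are bounded, or the predictors satisfy an $L_4$--$L_2$ norm equivalence and $p$ is at most a power of $T$ determined by the number of moments. In the bounded case, if $r<1/2$ and $\log p$ exceeds a suitable power of $\log T$, the worst-case sample size needed by best subset selection is $s(\log p)^{1/r}$ up to constants. Under $\beta$-mixing at the same rate, $s\log(pT)$ times a power of $\log T$ suffices.
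\end{abstract}

\section{Introduction}

Consider dependent observations $\{(Y_t,\X_t')'\}_{t=1}^T$ with $Y_t\in\mathbb R$ and $\X_t\in\mathbb R^p$. The average risk and the empirical risk of the linear forecast $\X_t'\bt$ are
\[
R(\bt)=\frac1T\sum_{t=1}^T\E(Y_t-\X_t'\bt)^2,\qquad
R_T(\bt)=\frac1T\sum_{t=1}^T(Y_t-\X_t'\bt)^2 .
\]
Let $\bt^*$ minimize $R$. We allow $p$ to be much larger than $T$ and suppose that $\bt^*$ has at most $s$ nonzero entries. We study best subset selection and the Lasso,
\begin{equation}\label{eq:est}
\tilde\bt\in\arg\min_{\|\bt\|_0\le s}R_T(\bt),\qquad
\hat\bt\in\arg\min_{\bt\in\mathbb R^p}\ R_T(\bt)+2\lambda\|\bt\|_1 .
\end{equation}
An estimator is assessed by evaluating $R$ at it, which gives its risk on an independent copy of the sample.

\citet{BG} analyze unrestricted least squares in this framework, under strong mixing with $\alpha(l)\le\exp(-K_\alpha l^r)$. They obtain an excess risk of order $p\log(T)/T$ when $p$ grows as a power of $T$ below $T^{r/(r+1)}$, and they propose as future work a regularized version along the lines of \citet{LM18}. For independent data that theory shows that $s\log p$ takes the place of $p$, both in the risk and in the required sample size. Our question is how large $s$ can be under strong mixing.

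The difficulty is to show that the sample second moment matrix does not degenerate in any sparse direction. There are two standard ways to do this. One bounds the matrix entry by entry, and needs $T\gtrsim s^2$. The other takes a union bound over the supports. A single average of strongly mixing variables can be far from its mean with probability $\exp(-CT^r)$, so this needs $T\gtrsim(s\log p)^{1/r}$. For $r\le1/2$ both arguments stop at $s\approx\sqrt T$.

We show that this barrier is not intrinsic. Put $L=\log(pT)$ and
\begin{equation}\label{eq:Lambda}
\Lambda=L^{1/r}+L^{1+1/(2r)}(\log T)^{2+1/(2r)} .
\end{equation}
Suppose that the average second moment matrix has eigenvalues bounded away from zero. For bounded predictors and forecast errors, Theorem~\ref{thm:main} gives an oracle inequality for both estimators as soon as $T\gtrsim s\Lambda$. Theorem~\ref{thm:lower} exhibits heterogeneous data satisfying the same assumptions on which best subset selection has arbitrarily large risk when $T\lesssim s(\log p)^{1/r}$. The two conditions agree up to constants if $r<1/2$ and $\log p$ exceeds a suitable power of $\log T$. Theorem~\ref{thm:heavy} treats heavy-tailed data with polynomially many predictors, under an $L_4$--$L_2$ norm equivalence. It gives the rate $s\log(T)/T$ for $s$ up to order $T/(\log T)^{1+1/r}$.

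Three comments help to place these results.

First, they do not follow from a coupling with independent data. Such a coupling is available under $\beta$-mixing, and it underlies \citet{WLT} and \citet{ZTPM}. Under strong mixing no dimension-free coupling exists \citep{Dehling}. Our results show that the two conditions in fact lead to different sample sizes.

Second, the proof for bounded data uses no small-ball condition, no density and no tail condition on linear combinations of the predictors. It therefore covers series regression on any uniformly bounded dictionary that satisfies the eigenvalue condition.

Third, our sharpness claim concerns best subset selection and the restricted eigenvalue condition. We do not claim that every estimator fails below the threshold.

Several lines of earlier work are relevant. For independent data, restricted eigenvalue and restricted isometry bounds that are nearly linear in $s$ are due to \citet{RV}, \citet{RZ}, \citet{Oliveira} and \citet{LM17}, among others. For Gaussian time series they are due to \citet{BM} and \citet{WLT}. Analyses of the Lasso under general weak dependence, such as \citet{MM}, \citet{BGS} and \citet{ASW}, follow the entrywise route of \citet{GB}. We know of no earlier bound that is nearly linear in $s$ for general strongly mixing data with $r<1$.

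Our proofs also borrow known ideas. Conditioning on a delayed past to obtain martingales is a classical device, used in learning theory by \citet{AD} and \citet{ACN}. Uniform martingale laws are studied by \citet{RST}, and conditional small-ball conditions by \citet{SMTJR}. We use Maurey's sampling method \citep{Pisier}, averaged inside a threshold function as in \citet{SFBL}, and applied scale by scale as in \citet{Bourgain} and \citet{HR}.

Section~\ref{sec:asm} sets out notation and assumptions. Section~\ref{sec:bdd} treats bounded observations and Section~\ref{sec:heavy} heavy-tailed ones. Section~\ref{sec:add} considers other mixing conditions, and Section~\ref{sec:end} concludes. The proofs are collected in the Appendix.

\section{Notation, Preliminaries and Assumptions}\label{sec:asm}

Throughout, $T\ge4$. We write $\|\bv\|_q$ for the $\ell_q$ norm of a vector, $\|\bv\|_0$ for its number of nonzero entries, and $\|Z\|_{L_q}=(\E|Z|^q)^{1/q}$. The $(i,k)$ entry of a matrix $\mathbf A$ is $\mathbf A(i,k)$. Define
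\[
\Sig=\frac1T\sum_{t=1}^T\E\X_t\X_t',\quad
\hSig=\frac1T\sum_{t=1}^T\X_t\X_t',\quad
e_t=Y_t-\X_t'\bt^*,\quad
\bm g=\frac1T\sum_{t=1}^Te_t\X_t .
\]
The first order condition for $\bt^*$ gives $\E\bm g=\bm 0$ and $R(\bt)-R(\bt^*)=(\bt-\bt^*)'\Sig(\bt-\bt^*)$.

\begin{Aone}
For all $i$ and $t$, $|X_{it}|\le K_X$ and $|e_t|\le K_e$ almost surely.
\end{Aone}

Section~\ref{sec:heavy} replaces this assumption by moment conditions. The errors may be serially correlated and need not have zero conditional mean.

\begin{Atwo}
Let $\alpha(l)$ be the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over all $t$, all events $A$ determined by the observations up to time $t$, and all events $B$ determined by those from time $t+l$ on. Then $\alpha(l)\le\exp(-K_\alpha l^r)$ for all $l\ge1$, for some $K_\alpha>0$ and $r\in(0,1)$.
\end{Atwo}

This is the dependence condition of \citet{BG}. It does not require stationarity. If it holds with an exponent $r\ge1$, it holds with every smaller exponent. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K_\alpha$ and $r$, and $C_\varepsilon$ may also depend on $\varepsilon$.

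\begin{Athree}
We have $\lambda_{\min}(\Sig)\ge\phi>0$ and $\|\bt^*\|_0\le s$, where $s\ge1$.
\end{Athree}

Only the time average of the second moment matrices is restricted, and only from below. A factor structure is therefore allowed.

The following deterministic lemma is standard \citep[see][]{BRT}. It reduces the analysis of both estimators to a statement about the cone
\[
\mathcal C=\{\bv:\|\bv\|_1\le4\sqrt s\,\|\bv\|_2\}.
\]

\begin{lemma}\label{lem:basic}
Suppose that A.3 holds, that $\|\bm g\|_\infty\le\lambda/2$, and that $\bv'\hSig\bv\ge\kappa\,\bv'\Sig\bv$ for all $\bv\in\mathcal C$, where $\lambda,\kappa>0$. Then every $\bt\in\{\tilde\bt,\hat\bt\}$ satisfies
\[
R(\bt)\le R(\bt^*)+\frac{9\lambda^2s}{\kappa^2\phi}.
\]
\end{lemma}

\section{Dependent Bounded Observations}\label{sec:bdd}

\begin{thm}\label{thm:main}
Suppose that A.1--A.3 hold. There is a constant $C$ such that, if
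\[
T\ge C\,\frac{K_X^2}{\phi}\,s\Lambda
\qquad\text{and}\qquad
\lambda\ge CK_XK_e\Big(\sqrt{\frac LT}+\frac{L^{1/r}}T\Big),
\]
then with probability at least $1-3/(pT)$ every solution $\bt$ of either problem in \eqref{eq:est} satisfies
\[
R(\bt)\le R(\bt^*)+144\,\lambda^2s/\phi .
\]
\end{thm}

Take the smallest admissible $\lambda$. If $T\ge L^{2/r-1}$, the excess risk is of order $sL/T$. For $T\le p$ and $s\le\sqrt p$ this is the minimax order for independent data \citep{RWY}. If $p$ is polynomial in $T$, the theorem allows $s$ to be as large as $T$ divided by a power of $\log T$, however small $r$ is.

The natural benchmark is the independent case, where $s\log p$ observations suffice up to a power of $\log T$ \citep{RZ}. The next theorem shows that the higher power of $\log p$ in \eqref{eq:Lambda} cannot be avoided.

\begin{thm}\label{thm:lower}
Fix $K_\alpha>0$ and $r\in(0,1)$. There are $c>0$ and $p_0$ such that the following holds whenever $p\ge p_0$, $2\le s\le\sqrt p$ and $3s\le T\le c\,s(\log p)^{1/r}$.
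\begin{enumerate}
\item[(i)] For every $M>0$ there are data satisfying A.1--A.3, with $K_X=K_e=1$ and $\phi=1/36$, such that with probability at least $1-1/p$ every best subset solution satisfies
\[
R(\tilde\bt)-R(\bt^*)=\tilde\bt'\Sig\tilde\bt\ge M\qquad\text{and}\qquad\tilde\bt'\hSig\tilde\bt\le1 .
\]
\item[(ii)] There are predictors satisfying A.2, with each $\X_t$ uniform on $\{-1,1\}^p$, such that with probability at least $1-1/p$ some $\bv\ne\bm 0$ with $\|\bv\|_0\le s$ satisfies $\bv'\hSig\bv\ge2\,\bv'\Sig\bv$.
\end{enumerate}
\end{thm}

The data in part (i) are heterogeneous. Part (ii) shows that the two-sided comparison of $\hSig$ with $\Sig$ fails at the same sample size for identically distributed data.

\begin{cor}\label{cor}
Let $r<1/2$ and $\log p\ge(\log T)^{(1+4r)/(1-2r)}$. Let $p\ge p_0$ and $2\le s\le\min(\sqrt p,T/3)$. Consider all data satisfying A.1--A.3 with $K_X=K_e=1$ and $\phi=1/36$. If $T\ge Cs(\log p)^{1/r}$, then for all such data, with probability at least $1-1/p$,
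\[
R(\tilde\bt)-R(\bt^*)\le C\big((\log p)^{1-1/r}+1/s\big).
\]
If $T\le cs(\log p)^{1/r}$, the excess risk can be made arbitrarily large with the same probability.
\end{cor}

Thus, when $s$ and $p$ are large, changing $T$ by a constant factor takes the worst-case excess risk from unbounded to negligible.

We end the section by outlining the proof of Theorem~\ref{thm:main}. It rests on two propositions. The first holds with no assumption on $\Sig$.

\begin{prop}\label{prop:iso}
Suppose that $|X_{it}|\le K_X$ for all $i,t$ and that A.2 holds. For every $\varepsilon\in(0,1)$, with probability at least $1-2/(pT)$,
\begin{equation}\label{eq:iso}
|\bv'\hSig\bv-\bv'\Sig\bv|\le\varepsilon\,\bv'\Sig\bv+C_\varepsilon K_X^2\,\frac{\Lambda}{T}\,\|\bv\|_1^2
\qquad\text{for all }\bv\in\mathbb R^p .
\end{equation}
\end{prop}

The second is a uniform martingale inequality for quadratic forms. Conditional expectations in it are taken under a regular conditional law, so that they are defined for all $\bv$ at once.

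\begin{prop}\label{prop:mart}
Let $\mathbf D_1,\dots,\mathbf D_n$, with $n\le T$, be symmetric $p\times p$ random matrices with entries in $[-1,1]$, adapted to a filtration $\{\mathcal G_j\}$. Write $\E_j^-=\E(\,\cdot\mid\mathcal G_{j-1})$ and
\[
x_j=\bv'\mathbf D_j\bv,\qquad q_j=|x_j|+\sum_{i=1}^p|v_i|\,(\mathbf D_j\bv)_i^2 .
\]
For every $\varepsilon\in(0,1)$, with probability at least $1-(pT)^{-3}$, all $\bv$ with $\|\bv\|_1\le1$ satisfy
\[
\Big|\sum_j(x_j-\E_j^-x_j)\Big|\le\varepsilon\sum_j(q_j+\E_j^-q_j)+C\varepsilon^{-4}L\log^2T,
\]
where $C$ is an absolute constant.
\end{prop}

The starting point is that the mixing coefficients should never be multiplied by the number of supports. Take a delay $m$ of order $L^{1/r}$. Then $\alpha(m)$ is small enough to control the conditional means of all functions in a list of length polynomial in $p$. This controls the conditional mean of $(\X_t'\bv)^2$ for every $\bv$ simultaneously. The union over supports is then taken only in a martingale inequality, whose tails are exponential.

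Applied to single observations, this argument gives \eqref{eq:iso} with $mL\log^2T$ in place of $\Lambda$. That is already linear in $s$, but it is not sharp. We apply it instead to the centered sums of $\X_t\X_t'$ over blocks of length $m$, whose typical entries have size $\sqrt m$. Sampling $k$ coordinates for each argument of a quadratic form reveals $k^2$ of its entries, and Proposition~\ref{prop:mart} uses this to reduce the cost from $mL$ to about $\sqrt m\,L$. The few large entries are handled separately. They contribute the term $L^{1/r}$, which Theorem~\ref{thm:lower} shows to be necessary.

\section{Dependent Heavy-Tailed Observations}\label{sec:heavy}

\begin{Astar}
For some $r_m>2$ and all $i,t$, we have $\|X_{it}\|_{L_{r_m}}\le K_m$ and $\|e_tX_{it}\|_{L_{r_m}}\le K_m$. The number of predictors satisfies $p\le K_pT^{r_p}$ with $0\le r_p<(r_m-2)/2$. For all $t$ and $\bv$, $\E(\X_t'\bv)^4\le K_4(\bv'\Sig\bv)^2$.
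\end{Astar}

The moment bounds and the limit on $r_p$ are taken from \citet{BG}, whose further requirement $r_p<r/(r+1)$ is dropped. The last condition is a norm equivalence. For identically distributed data it is the usual sufficient condition for the small-ball property.

\begin{thm}\label{thm:heavy}
Suppose that A.1*, A.2 and A.3 hold. There are $c,C>0$, depending only on the constants in these assumptions other than $s$, such that the following holds for all sufficiently large $T$. If
\[
T\ge Cs(\log T)^{1+1/r}\qquad\text{and}\qquad\lambda\ge C\sqrt{\log(T)/T},
\]
then with probability at least $1-T^{-c}$ every solution $\bt$ of either problem in \eqref{eq:est} satisfies $R(\bt)\le R(\bt^*)+C\lambda^2s$.
\end{thm}

With the smallest admissible $\lambda$, the excess risk is of order $s\log(T)/T$. This is the sparse counterpart of the bound of \citet{BG}, with the norm equivalence in place of their small-ball and density assumptions. The mixing exponent affects the admissible sparsity only through a power of $\log T$.

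\section{Additional Results}\label{sec:add}

The argument for single observations needs no particular mixing rate. Let $\mathcal F_t$ be generated by the observations up to time $t$. Let $\beta(l)=\sup_t\E\sup_B|\P(B\mid\mathcal F_t)-\P(B)|$, where $B$ ranges over the events determined by the observations from time $t+l$ on.

\begin{prop}\label{prop:other}
Suppose that $|X_{it}|\le K_X$ for all $i,t$, and let the integer $1\le m\le T$ satisfy $\min\{p^2\alpha(m),\beta(m)\}\le T^{-3}$. Then, with probability at least $1-5/T$, \eqref{eq:iso} holds with $mL\log^2T$ in place of $\Lambda$ and with $C_\varepsilon$ depending only on $\varepsilon$.
\end{prop}

\paragraph{Absolute Regularity.} If $\beta(l)\le\exp(-K_\alpha l^r)$, we may take $m$ of order $(\log T)^{1/r}$. The conclusion of Theorem~\ref{thm:main} then holds, with probability at least $1-6/T$, once $T\gtrsim sL(\log T)^{2+1/r}$. Comparing this with Theorem~\ref{thm:lower} shows that the factor $(\log p)^{1/r}$ is specific to strong mixing.

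\paragraph{Polynomial Strong Mixing.} If $\alpha(l)\le l^{-a}$, we may take $m=\lceil(p^2T^3)^{1/a}\rceil$. Under A.3, bounded predictors then satisfy the eigenvalue condition of Lemma~\ref{lem:basic} for $s$ up to order $T^{1-3/a}p^{-2/a}/(L\log^2T)$. We do not claim that this range is optimal.

\section{Conclusion}\label{sec:end}

Under subgeometric strong mixing and the stated moment and eigenvalue conditions, sparse empirical risk minimization needs a sample size that is linear in the sparsity up to logarithmic factors. For bounded heterogeneous data, $r<1/2$ and sufficiently large $p$, the threshold for best subset selection is $s(\log p)^{1/r}$. At $r=1/2$ our two bounds differ by a power of $\log T$, and for $r>1/2$ they differ by a further factor $L^{1-1/(2r)}$. Closing this gap is open. So are the exact thresholds for stationary data and for polynomial mixing rates.

\appendix
\section{Proofs}

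Facts (F1)--(F4) are stated in Appendix~\ref{app:aux}. We use Maurey's method in the following form. Let $U_k$ be the set of averages of $k$ vectors, each equal to zero or to a signed coordinate vector, so that $|U_k|\le(2p+1)^k$. Given $\|\bv\|_1\le1$, an \emph{atom} of $\bv$ equals $\operatorname{sign}(v_i)$ times the $i$-th coordinate vector with probability $|v_i|$, and equals zero with the remaining probability. A \emph{$k$-sample} of $\bv$ is the average $\bu\in U_k$ of $k$ independent atoms, drawn independently of the data. It has mean $\bv$, and for every fixed $\bm z$,
\begin{equation}\label{eq:maurey}
\E_{\bu}\,(\bm z'(\bu-\bv))^2\le k^{-1}\sum_i|v_i|z_i^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $S$ be the support of $\bt^*$ and let $\bv=\bt-\bt^*$. Then $R_T(\bt)-R_T(\bt^*)=\bv'\hSig\bv-2\bm g'\bv$. For the Lasso, optimality gives
\[
0\le\bv'\hSig\bv\le\lambda\|\bv\|_1+2\lambda(\|\bv_S\|_1-\|\bv_{S^c}\|_1)=3\lambda\|\bv_S\|_1-\lambda\|\bv_{S^c}\|_1 .
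\]
For best subset selection, $\|\bv\|_0\le2s$ and $\bv'\hSig\bv\le\lambda\|\bv\|_1$. In both cases $\bv\in\mathcal C$ and $\bv'\hSig\bv\le3\lambda\sqrt s\|\bv\|_2$. Hence $\kappa\,\bv'\Sig\bv\le3\lambda(s/\phi)^{1/2}(\bv'\Sig\bv)^{1/2}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:iso} with $\varepsilon=1/2$. On $\mathcal C$ we have $\|\bv\|_1^2\le16(s/\phi)\bv'\Sig\bv$. The condition on $T$ therefore gives $\bv'\hSig\bv\ge\bv'\Sig\bv/4$ on $\mathcal C$.

Since $\E\bm g=\bm 0$, each coordinate of $T\bm g/(K_XK_e)$ is a sum of centered variables bounded by $2$. Apply (F2) with $x$ a large multiple of $\sqrt{TL}+L^{1/r}$, and take a union bound over coordinates. This gives $\|\bm g\|_\infty\le\lambda/2$ with probability at least $1-1/(pT)$. Lemma~\ref{lem:basic} with $\kappa=1/4$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
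By scaling we may take $K_X=1$ and $\|\bv\|_1=1$. Define
\[
\ell=\lceil(4K_\alpha^{-1}\log T)^{1/r}\rceil,\quad
m=\lceil C_1L^{1/r}\rceil,\quad
\tau=C_2\sqrt{m\ell},\quad
\omega=\frac{c_1}{m^{1-r}+\sqrt m},
\]
where $C_1,C_2$ are large and $c_1$ is small. We have $\alpha(\ell)\le T^{-4}$, $m\ge\max(\ell,4)$ and $\tau\ge\max(\ell,\sqrt m)$. The left side of \eqref{eq:iso} is at most $1$, so the claim is trivial if $m>T$. Assume that $m\le T$.

Cut the sample into consecutive blocks $I_1,I_2,\dots$ of length $m$, padding the last one with zero vectors. Put
\[
\mathbf A_j=\sum_{t\in I_j}(\X_t\X_t'-\E\X_t\X_t')=\mathbf M_j+\mathbf H_j ,
\]
where $\mathbf M_j$ keeps the entries of absolute value at most $\tau$ and $\mathbf H_j$ keeps the others. All entries are bounded by $2m$. Let $\E_j^-$ denote expectation given the blocks up to $I_{j-2}$. Martingale arguments will be applied separately to the odd and the even blocks. Write
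\[
b_j=\sum_{t\in I_j}\E(\X_t'\bv)^2,\qquad V=\sum_jb_j=T\bv'\Sig\bv,\qquad\widehat V=T\bv'\hSig\bv .
\]

\emph{Step 1: tails of one entry.} By (F2), $\P(|\mathbf A_j(i,k)|>x)\le3me^{-h(x)}$ for $x\ge\tau$, where $h(x)=c\min(x^r,x^2/m)$. If $C_2$ is large, then $h(\tau)\ge c(C_2\ell)^r\ge20\log T$. For $\tau\le x\le2m$ we have $\omega x\le2c_1x^r$ and $\omega x\le c_1x^2/m$. Choose $c_1\le\min(c,K_\alpha,1)/4$. Then $\omega x\le h(x)/2$ on this range, and $2m\omega\le K_\alpha m^r/2$. Integrating the tail gives
\begin{equation}\label{eq:H}
\E e^{\omega|\mathbf H_j(i,k)|}\le1+3m(1+2m)T^{-10}\le1+T^{-1},\qquad
\E\,\mathbf H_j(i,k)^2\le12m^3T^{-20}\le T^{-2}.
\end{equation}

\emph{Step 2: conditional means.} Let $\mathcal E$ be the event that $|\E_j^-\xi-\E\xi|\le1/T$ for every $j$ and every variable $\xi$ of one of the forms
\[
\mathbf A_j(i,k),\qquad|\mathbf H_j(i,k)|,\qquad e^{\omega|\mathbf H_j(i,k)|},\qquad\mathbf M_j(i,k)\mathbf M_j(i,l).
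\]
There are at most $4p^3T$ such variables, and each is bounded by $4T^2e^{K_\alpha m^r/2}$. By (F1) and Markov's inequality,
\[
\P(\mathcal E^c)\le64p^3T^4e^{-K_\alpha m^r/2}\le1/(pT)
\]
if $C_1$ is large. We claim that on $\mathcal E$, for all $j$, $i$ and $\bv$,
\begin{equation}\label{eq:cond}
|\E_j^-\bv'\mathbf M_j\bv|\le\frac3T,\qquad
\E_j^-|\bv'\mathbf M_j\bv|\le2b_j+\frac3T,\qquad
\E_j^-(\mathbf M_j\bv)_i^2\le4\tau b_j+\frac5T .
\end{equation}
Indeed, $|\E_j^-\bv'\mathbf A_j\bv|\le1/T$, and $\E_j^-|\bv'\mathbf H_j\bv|\le2/T$ by \eqref{eq:H}. This proves the first bound. Since $\bv'\mathbf A_j\bv\ge-b_j$, we have $|\bv'\mathbf A_j\bv|\le\bv'\mathbf A_j\bv+2b_j$, which proves the second.

For the third, bound the covariances at lags below $\ell$ by the variances, and the remaining ones by (F1). This gives
\[
\E(\mathbf A_j\bv)_i^2=\operatorname{Var}\Big(\sum_{t\in I_j}X_{it}\X_t'\bv\Big)\le2\ell b_j+4m^2\alpha(\ell)\le2\tau b_j+4T^{-2}.
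\]
By \eqref{eq:H}, $\E(\mathbf M_j\bv)_i^2\le4\tau b_j+10T^{-2}$. On $\mathcal E$, conditioning adds at most $1/T$.

\emph{Step 3: large entries.} Fix $(i,k)$ and a parity. The running product of $e^{\omega|\mathbf H_j(i,k)|}/\E_j^-e^{\omega|\mathbf H_j(i,k)|}$ over blocks of that parity is a martingale with mean one. On $\mathcal E$ the product of the denominators is at most $(1+2/T)^T\le e^2$. Hence the probability that $\mathcal E$ holds and $\omega\sum_j|\mathbf H_j(i,k)|>2+3L$ is at most $(pT)^{-3}$. Outside these $2p^2$ events, on $\mathcal E$,
\begin{equation}\label{eq:large}
\sum_j|\bv'\mathbf H_j\bv|\le\max_{i,k}\sum_j|\mathbf H_j(i,k)|\le CL(m^{1-r}+\sqrt m)\le C\Lambda .
\end{equation}

\emph{Step 4: moderate entries.} Fix a parity, restrict all sums over $j$ to it, and put $\mathbf D_j=\mathbf M_j/\tau$. Note that $\tau L\log^2T\le C\Lambda$.

For each $i$, first apply Proposition~\ref{prop:mart} with $\varepsilon=1/4$ to the matrices $\bm d_j\bm d_j'$, where $\bm d_j$ is the $i$-th column of $\mathbf D_j$. For these matrices $x_j=(\mathbf D_j\bv)_i^2$ and $q_j\le2x_j$. Rearranging and using \eqref{eq:cond}, we get
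\[
\tau\sum_j(\mathbf D_j\bv)_i^2\le3\tau\sum_j\E_j^-(\mathbf D_j\bv)_i^2+C\Lambda\le12V+C\Lambda .
\]
Now let $q_j$ refer to $\mathbf D_j$ itself. The last display, \eqref{eq:large} and the bound $\sum_j|\bv'\mathbf A_j\bv|\le\widehat V+V$ give
\[
\tau\sum_jq_j\le\widehat V+13V+C\Lambda .
\]
Also, \eqref{eq:cond} gives $\tau\sum_j\E_j^-q_j\le6V+8$. Apply Proposition~\ref{prop:mart} to the $\mathbf D_j$ with $\varepsilon/80$ in place of $\varepsilon$, and use the first bound in \eqref{eq:cond}. We obtain
\[
\Big|\sum_j\bv'\mathbf M_j\bv\Big|\le\frac{\varepsilon}{80}(\widehat V+19V)+C_\varepsilon\Lambda .
\]
Adding the two parities and \eqref{eq:large} yields
\[
|\widehat V-V|\le\frac\varepsilon{40}|\widehat V-V|+\frac\varepsilon2V+C_\varepsilon\Lambda,
\]
which implies \eqref{eq:iso}. None of the excluded events depends on $\bv$. Their total probability is at most $1/(pT)+(2p^2+2p+2)(pT)^{-3}\le2/(pT)$.
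\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mart}]
All constants in this proof are absolute. Let $\eta=\varepsilon/7$ and $N=\lceil\log_2T\rceil$, and let $\gamma$ range over $2^{-1},\dots,2^{-N}$. Define
\[
\psi_\gamma(x)=\operatorname{sign}(x)\min\{(|x|-\gamma)_+,\gamma\},\qquad
k_\gamma=\lceil C_0N/(\eta^3\gamma)\rceil ,
\]
with $C_0$ large. For $|x|\le1$,
\begin{equation}\label{eq:layers}
\Big|x-\sum_\gamma\psi_\gamma(x)\Big|\le\frac1T,\qquad\sum_\gamma|\psi_\gamma(x)|\le|x| .
\end{equation}

\emph{Step 1: a union bound.} Fix $\gamma$ and $\bu,\bw\in U_{k_\gamma}$, and put $z_j=\psi_\gamma(\bu'\mathbf D_j\bw)$, so that $|z_j|\le\gamma$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the running product of
\[
\exp\big\{\pm\eta(z_j-\E_j^-z_j)/\gamma-\eta^2\,\E_j^-|z_j|/\gamma\big\}
\]
is a supermartingale for either sign. Apply Markov's inequality and a union bound. With probability at least $1-(pT)^{-3}$, for all $\gamma,\bu,\bw$,
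\begin{equation}\label{eq:union}
\Big|\sum_j(z_j-\E_j^-z_j)\Big|\le\eta\sum_j\E_j^-|z_j|+C\gamma k_\gamma L/\eta .
\end{equation}
The last term is at most $CNL/\eta^4$.

\emph{Step 2: the sampling error.} Fix $\|\bv\|_1\le1$ and a deterministic symmetric matrix $\mathbf D$ with entries in $[-1,1]$. Put $x=\bv'\mathbf D\bv$, $\sigma^2=\sum_i|v_i|(\mathbf D\bv)_i^2$ and $q=|x|+\sigma^2$. Let $\bu,\bw$ be independent $k$-samples of $\bv$ with $k=k_\gamma$. Then
\[
\bu'\mathbf D\bw-x=\big[(\bu-\bv)'\mathbf D\bv+(\bw-\bv)'\mathbf D\bv\big]+(\bu-\bv)'\mathbf D(\bw-\bv).
\]
By \eqref{eq:maurey}, the bracket has second moment at most $2\sigma^2/k$.

The last term is the average of $k^2$ variables bounded by $4$, one for each pair of atoms. Each is centered conditionally on either of its two atoms. For i.i.d.\ centered variables, the Marcinkiewicz--Zygmund inequality gives $\|\sum_{a\le k}Z_a\|_{L_N}\le C\sqrt{Nk}\,\|Z_1\|_{L_N}$. Apply it to the atoms of $\bu$ given $\bw$, and then to the atoms of $\bw$. It follows that the last term has $L_N$ norm at most $CN/k$. For large $C_0$ this is at most $\eta\gamma/4$, so the term exceeds $\eta\gamma/2$ in absolute value with probability at most $2^{-N}$. Therefore
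\[
\P_{\bu,\bw}(|\bu'\mathbf D\bw-x|>\eta\gamma)\le\frac{8\sigma^2}{k\eta^2\gamma^2}+\frac1T\le\frac{\eta\sigma^2}{N\gamma}+\frac1T .
\]
The function $\psi_\gamma$ is $1$-Lipschitz, is bounded by $\gamma$ and vanishes on $[-\gamma,\gamma]$. Hence
\[
|\psi_\gamma(y)-\psi_\gamma(x)|\le\eta\gamma\,\ind\{|x|\ge\gamma/2\}+2\gamma\,\ind\{|y-x|>\eta\gamma\}.
\]
Taking expectations and summing over $\gamma$ gives
\begin{equation}\label{eq:sample}
\sum_\gamma\E_{\bu,\bw}\,|\psi_\gamma(\bu'\mathbf D\bw)-\psi_\gamma(x)|\le4\eta|x|+2\eta\sigma^2+\frac2T\le4\eta q+\frac2T .
\end{equation}

\emph{Step 3: conclusion.} Work on the event of Step 1 and fix $\bv$. Put
\[
\bar x_j=\sum_\gamma\E_{\bu,\bw}\,\psi_\gamma(\bu'\mathbf D_j\bw),\qquad
\bar a_j=\sum_\gamma\E_{\bu,\bw}\,|\psi_\gamma(\bu'\mathbf D_j\bw)| .
\]
Averaging \eqref{eq:union} over the samples and summing over $\gamma$ gives
\[
\Big|\sum_j(\bar x_j-\E_j^-\bar x_j)\Big|\le\eta\sum_j\E_j^-\bar a_j+CN^2L/\eta^4 .
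\]
By \eqref{eq:layers} and \eqref{eq:sample}, $|\bar x_j-x_j|\le4\eta q_j+3/T$ and $\bar a_j\le3q_j+2/T$. These bounds hold for every value of $\mathbf D_j$, so they may also be used under $\E_j^-$. Since $n\le T$,
\[
\Big|\sum_j(x_j-\E_j^-x_j)\Big|\le4\eta\sum_jq_j+7\eta\sum_j\E_j^-q_j+CN^2L/\eta^4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use independent copies of the sequence $\zeta_1,\dots,\zeta_m$ of Lemma~\ref{lem:runs}, with $m\le\lceil2T/s\rceil$. Call a copy \emph{frozen} if all its terms equal $-1$. If $c$ is small and $p_0$ is large, a copy is frozen with probability at least $p^{-1/4}$. All other random variables below are mutually independent and independent of the copies. By (F4), both constructions satisfy A.2.

\emph{(i)} Let $m=\lceil T/s\rceil$. Then $m\ge3$ and $T-m\ge T/3\ge s$. Put $Y_t=\ind\{t\le m\}$ and fix $\eta\in(0,1/2)$. Form $\lfloor p/s\rfloor$ groups of $s$ predictors, and give each group $g$ its own copy $\{\zeta_{gt}\}$. The letter $W$ denotes variables that are uniform on $[-1/2,1/2]$.

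For $t\le m$, all predictors of group $g$ take the common value
\[
\xi_{gt}=\eta\,\ind\{\zeta_{gt}=-1\}+(W_{gt}-\eta)\,\ind\{\zeta_{gt}=1\}.
\]
For $t>m$, they are $s$ independent uniform variables minus their average. Predictors outside the groups are independent uniform variables at all dates.

All predictors are centered and bounded by $1$, and $\E\xi_{gt}^2\ge1/24$. The matrix $\Sig$ is block diagonal. If $\bm\iota$ denotes the vector of $s$ ones, the block of a group is
\[
\frac mT\,\E\xi_{g1}^2\ \bm\iota\bm\iota'+\frac{T-m}{12T}\Big(\mathbf I-\frac{\bm\iota\bm\iota'}s\Big).
\]
Hence $\lambda_{\min}(\Sig)\ge1/36$. Since $Y_t$ is deterministic, $\bt^*=\bm 0$. Thus A.1 and A.3 hold.

There are at least $\sqrt p/2$ groups, so some group is frozen with probability at least $1-\exp(-p^{1/4}/2)\ge1-1/p$. The vector equal to $\bm\iota/(s\eta)$ on that group and to zero elsewhere has zero empirical risk. So every best subset solution $\tilde\bt$ fits the data exactly, and $\tilde\bt'\hSig\tilde\bt=m/T\le1$.

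At dates $t>m$, any set of at most $s$ predictors other than a whole group has a joint density. Since $T-m\ge s$, such predictors are almost surely linearly independent over these dates. It follows that $\tilde\bt$ is a multiple of $\bm\iota$ on a single group $g$. An exact fit at dates $t\le m$ then forces $\xi_{gt}$ to be constant in $t$. Almost surely this happens only if the group is frozen. Therefore $\tilde\bt=\bm\iota/(s\eta)$ on that group, and $\tilde\bt'\Sig\tilde\bt\ge1/(36s\eta^2)$. This exceeds $M$ if $\eta$ is small.

\emph{(ii)} Let $m=\lceil2T/s\rceil\le T$. Each predictor follows its own copy of $\zeta$ up to time $m$ and consists of independent uniform signs afterwards. Then $\X_t$ is uniform on $\{-1,1\}^p$ and $\Sig=\mathbf I$. The number of frozen predictors is binomial with mean at least $p^{3/4}$. For large $p$ it is at least $\sqrt p\ge s$ with probability at least $1-1/p$. Let $\bv$ equal $s^{-1/2}$ on $s$ frozen predictors and zero elsewhere. Then $\bv'\Sig\bv=1$ and $\bv'\hSig\bv\ge ms/T\ge2$.
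\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The condition on $p$ gives $L\le2\log p$ and $(\log T)^{2+1/(2r)}\le L^{1/(2r)-1}$. Hence $\Lambda\le C(\log p)^{1/r}$. If $T\ge Cs(\log p)^{1/r}$, Theorem~\ref{thm:main} with the smallest admissible $\lambda$ bounds the excess risk by a multiple of
\[
sL/T+sL^{2/r}/T^2\le C\big((\log p)^{1-1/r}+1/s\big).
\]
The second claim is Theorem~\ref{thm:lower}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Constants may now depend on those in the assumptions. Call an event \emph{likely} if its probability is at least $1-T^{-c}$ for some $c>0$ and all large $T$.

Choose $a<1/2$ with $ar_m>1+r_p$, and note that $a(r_m-1)>1/2$. Put $b=T^a$ and $\bm Z_t=\X_t\ind\{\|\X_t\|_\infty\le b\}$. Choose $m$ of order $(\log T)^{1/r}$ such that $\alpha(m)\le(pT)^{-6}$, and write $\E_t^-$ and $\P_t^-$ for conditioning on $\mathcal F_{t-m}$. By Markov's inequality, it is likely that no $|X_{it}|$ and no $|e_tX_{it}|$ exceeds $b$.

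\emph{Step 1: the noise and the diagonal.} The variables $e_tX_{it}\ind\{|e_tX_{it}|\le b\}$ have means whose sum over $t$ is at most $CTb^{1-r_m}\le C\sqrt T$ in absolute value. By (F1), a sum of at most $m$ consecutive ones has variance at most $Cm$. Apply (F3) with $x$ a large multiple of $\sqrt{T\log T}$, and note that $bmx=o(T)$. After a union bound over $i$, it is likely that $\|\bm g\|_\infty\le C\sqrt{\log(T)/T}$.

Similarly, a sum of at most $m$ of the variables $Z_{it}^2\le b^2$ has variance at most $m^2b^2K_m^2$. By (F3) with $x=T$, it is likely that
\begin{equation}\label{eq:diag}
\max_i\frac1T\sum_tZ_{it}^2\le K_m^2+1 .
\end{equation}

\emph{Step 2: a conditional small-ball property.} By (F1) and Markov's inequality, it is likely that $|\E_t^-\xi-\E\xi|\le1/(p^2T)$ for all $t$ and all monomials $\xi$ of degree two or four in $\bm Z_t$. In that case \eqref{eq:diag} also holds with $\E_t^-Z_{it}^2$ in place of $Z_{it}^2$.

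Let $\bv'\Sig\bv=1$. Then $\|\bv\|_1^2\le p/\phi$, and
\[
\E(\X_t'\bv)^2-\E(\bm Z_t'\bv)^2\le\{K_4\,\P(\|\X_t\|_\infty>b)\}^{1/2}\to0
\]
uniformly in $t$ and $\bv$. So for large $T$ and all such $\bv$,
\[
\frac1T\sum_t\E_t^-(\bm Z_t'\bv)^2\ge\frac34,\qquad\frac1T\sum_t\E_t^-(\bm Z_t'\bv)^4\le2K_4 .
\]
The Paley--Zygmund inequality, applied to the average of the conditional laws, gives
\begin{equation}\label{eq:sb}
\frac1T\sum_t\P_t^-(|\bm Z_t'\bv|\ge1/2)\ge\kappa_0:=\frac1{8K_4}.
\end{equation}

\emph{Step 3: a uniform lower bound.} Let $\rho=4\sqrt{s/\phi}$ and $k=\lceil288\rho^2(K_m^2+1)/\kappa_0\rceil\le Cs$. For an event $B_t$ determined by $\bm Z_t$ we have $\E_t^-\exp\{\P_t^-(B_t)/2-\ind_{B_t}\}\le1$. This gives a supermartingale along each residue class of $t$ modulo $m$. Take a union bound over the classes and over $\rho U_k$. It is then likely that, for all $\bu\in\rho U_k$,
\begin{equation}\label{eq:count}
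\frac1T\sum_t\P_t^-(|\bm Z_t'\bu|\ge1/3)\le\frac2T\sum_t\ind\{|\bm Z_t'\bu|\ge1/3\}+\frac{Cmk\log T}{T}.
\end{equation}
The condition on $T$ makes the last term at most $\kappa_0/8$.

Let $\bv\in\mathcal C$ with $\bv'\Sig\bv=1$, so that $\|\bv\|_1\le\rho$. Let $\bu/\rho$ be a $k$-sample of $\bv/\rho$. By \eqref{eq:maurey} and \eqref{eq:diag},
\[
\frac1T\sum_t\P_{\bu}(|\bm Z_t'(\bu-\bv)|>1/6)\le\frac{36\rho^2(K_m^2+1)}k\le\frac{\kappa_0}8 ,
\]
and the same holds when $\E_t^-$ is applied to each term. Average \eqref{eq:count} over $\bu$ and use \eqref{eq:sb}:
\[
\kappa_0-\frac{\kappa_0}8\le\frac2T\sum_t\ind\{|\bm Z_t'\bv|\ge1/6\}+\frac{\kappa_0}4+\frac{\kappa_0}8 .
\]
Since $|\X_t'\bv|\ge|\bm Z_t'\bv|$, this gives $\bv'\hSig\bv\ge\kappa_0/144$. Lemma~\ref{lem:basic} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
Take $K_X=1$ and $\|\bv\|_1=1$, and let $\E_t^-$ condition on $\mathcal F_{t-m}$. By (F1) and the definition of $\beta$,
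\[
\E\max_{i,k}|\E_t^-X_{it}X_{kt}-\E X_{it}X_{kt}|\le\min\{4p^2\alpha(m),2\beta(m)\}\le4T^{-3}.
\]
So with probability at least $1-4/T$ all these maxima are at most $1/T$. Then $V^-=\sum_t\E_t^-(\X_t'\bv)^2$ differs from $T\bv'\Sig\bv$ by at most $1$.

Apply Proposition~\ref{prop:mart}, with $\varepsilon/8$ in place of $\varepsilon$, to the matrices $\X_t\X_t'$ along each residue class modulo $m$. For these matrices $q_t\le2x_t$. Outside an event of probability $m(pT)^{-3}\le1/T$, the sum $\widehat V=T\bv'\hSig\bv$ therefore satisfies
\[
|\widehat V-V^-|\le\frac\varepsilon4(\widehat V+V^-)+C_\varepsilon mL\log^2T .
\]
Rearranging gives the claim.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

We use four known facts. The maximal correlation of two $\sigma$-algebras is the largest correlation between square integrable variables measurable with respect to each. It is at least four times their $\alpha$-coefficient.

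\begin{description}
\item[(F1)] \citep{Bradley} Let two $\sigma$-algebras $\mathcal A$ and $\mathcal B$ have $\alpha$-coefficient $\alpha$. Let $\xi'$ be $\mathcal A$-measurable and let $\xi$ be $\mathcal B$-measurable. Then
\[
\E|\E(\xi\mid\mathcal A)-\E\xi|\le4\alpha\|\xi\|_{L_\infty},\qquad
|\operatorname{Cov}(\xi,\xi')|\le4\alpha\|\xi\|_{L_\infty}\|\xi'\|_{L_\infty},
\]
and $|\operatorname{Cov}(\xi,\xi')|\le8\alpha^{1-2/q}\|\xi\|_{L_q}\|\xi'\|_{L_q}$ for $q>2$.

\item[(F2)] \citep[Theorem 1, bounded case]{MPR} Let $Z_1,\dots,Z_n$, with $n\ge4$, be centered, bounded by $2$ and strongly mixing at the rate in A.2. Then for $x\ge2$,
\[
\P\Big(\Big|\sum_tZ_t\Big|\ge x\Big)\le ne^{-cx^r}+2e^{-cx^2/n}.
\]

\item[(F3)] \citep[Theorem 2.1]{Liebscher} Let $Z_1,\dots,Z_T$ be centered and bounded by $b$, and let $1\le m\le T$. Suppose that every sum of at most $m$ consecutive terms has variance at most $D$. Then for $x>4bm$,
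\[
\P\Big(\Big|\sum_tZ_t\Big|>x\Big)\le4\exp\Big(-\frac{x^2}{64TD/m+8bmx/3}\Big)+4\,\frac Tm\,\alpha(m).
\]

\item[(F4)] (Cs\'aki and Fischer; see \citealp[Theorem 6.1]{Bradley}) If the pairs $(A_i,B_i)$ of random elements are independent across $i$, then the maximal correlation between $(A_i)_i$ and $(B_i)_i$ is the supremum of the maximal correlations of the pairs.
\end{description}

\begin{lemma}\label{lem:runs}
For every $m\ge1$ there are variables $\zeta_1,\dots,\zeta_m$, each uniform on $\{-1,1\}$, such that
\[
\P(\zeta_1=\dots=\zeta_m=-1)\ge\exp(-Cm^r)
\]
and, for all $t,l\ge1$, the maximal correlation between $(\zeta_1,\dots,\zeta_t)$ and $(\zeta_{t+l},\dots,\zeta_m)$ is at most $3\exp(-K_\alpha l^r)$.
\end{lemma}

\begin{proof}
Put $\delta=\exp(-K_\alpha m^r)/2$ and $w(n)=\exp(-C_3n^r)$, with $C_3$ large. Draw a random interval $J\subset\{1,\dots,m\}$. Each interval of length $n\ge1$ has probability $\delta w(n)/m^2$, and $J$ is empty otherwise. In particular $\P(J\ne\emptyset)\le\delta$. Let $\sigma,\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of $J$. Set $\zeta_t=\sigma$ for $t\in J$ and $\zeta_t=\sigma_t$ otherwise. Each $\zeta_t$ is uniform, and all of them equal $-1$ with probability at least $\delta w(m)/(2m^2)\ge\exp(-Cm^r)$.

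Fix $t$ and $l$ with $t+l\le m$. Let $A=(J\cap[1,t],\sigma)$ if this intersection is nonempty, and $A=\emptyset$ otherwise. Define $B$ in the same way from $J\cap[t+l,m]$. By (F4), it suffices to bound the correlation of $f(A)$ and $g(B)$ for arbitrary functions $f$ and $g$.

We may assume that $f(\emptyset)=g(\emptyset)=0$ and $\E f(A)^2=\E g(B)^2=1$. By the Cauchy--Schwarz inequality, both means are at most $\sqrt\delta$ in absolute value. So both variances are at least $1/2$. The same inequality gives
\[
|\E f(A)g(B)|^2\le\sum_{a,b\ne\emptyset}\frac{\P(A=a,B=b)^2}{\P(A=a)\,\P(B=b)}.
\]
A nonzero term corresponds to a sign and an interval with $i\ge1$ points in $[1,t]$ and $j\ge1$ points in $[t+l,m]$. This interval has length $n=i+j+l-1$. The value $a$ also occurs when $J$ consists of its $i$ points alone, so $\P(A=a)\ge\delta w(i)/(2m^2)$. The same reasoning applies to $b$. Since $i^r+j^r\le2^{1-r}n^r$, the sum is at most
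\[
2\sum_{i,j\ge1}\frac{w(i+j+l-1)^2}{w(i)w(j)}\le2\sum_{n>l}n\exp\{-C_3(2-2^{1-r})n^r\}\le\exp(-2K_\alpha l^r)
\]
if $C_3$ is large. The correlation is therefore at most $2\{\exp(-K_\alpha l^r)+\delta\}\le3\exp(-K_\alpha l^r)$.
\end{proof}

\end{document}
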